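# Root-n estimators for the probabilities of all convex sets under conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In three or more dimensions, smoothness of the density is not enough to estimate the probabilities of all convex sets simultaneously at the rate $n^{-1/2}$. We determine when conditional independence restores this rate. Assume that the density is supported on a cube of arbitrary fixed dimension, is bounded away from zero, lies in a Hölder ball of order $s$, and is Markov with respect to a graph. Then the rate $n^{-1/2}$ is attainable if and only if the graph has no triangle and $s\ge1/4$, or no two of its edges meet. For triangle-free graphs and $s>1/4$, our estimator obeys a functional central limit theorem over all convex sets and is asymptotically efficient at the interior points of the model.

**Keywords:** graphical model, Donsker class, higher-order bias correction, local asymptotic minimax bound

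**AMS Subject Classifications:** Primary: 62G05; Secondary: 62G20, 60F17

## 1. Introduction

Let $W_1,\dots,W_n$ be independent copies of a random vector $W$ whose distribution $P$ has a bounded density on $\Omega=[0,1]^d$. Our aim is to estimate $P(C)$ simultaneously for all $C$ in the class $\mathcal C$ of closed convex subsets of $\Omega$. The loss of an estimator $\hat P$ is
$$\|\hat P-P\|_{\mathcal C}=\sup_{C\in\mathcal C}|\hat P(C)-P(C)|.$$
The empirical distribution has the rate $n^{-1/2}$ if $d\le2$; see Bolthausen (1978). This fails in higher dimensions, even for uniform $P$. For $d=3$ the Gaussian process that would be the limit is unbounded (Dudley 1979). For $d\ge4$ the error is at least of order $n^{-2/(d+1)}$ (Schmidt 1975). If the components of $W$ are independent, however, the product of the marginal empirical distributions has the rate $n^{-1/2}$ in every dimension, because a convex set meets each line in an interval.

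Müller, Schick and Wefelmeyer (2011) treat a model between these extremes, in which $W=(X,Y,Z)$ and $Y$ and $Z$ are conditionally independent given $X$. For a single expectation $E[f(W)]$ and twice differentiable densities, they construct an efficient estimator that behaves like the sample mean of
$$E(f(W)|X,Y)+E(f(W)|X,Z)-E(f(W)|X).\tag{1.1}$$
Their gain over the empirical estimator is a smaller variance. But (1.1) is a sum of functions of at most two variables, and when $f$ is the indicator of a convex set, each of them is an average over sections of dimension at most two. This raises a question that does not seem to have been asked. *Can conditional independence restore the rate $n^{-1/2}$ over all convex sets, and if so, in which models?*

We answer it for densities on $\Omega$ that are bounded away from zero, lie in a Hölder ball of order $s$, and are Markov with respect to an undirected graph. The answer is Theorem 4.1, summarized in Table 1. It does not involve the dimension.

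*Table 1. Is the rate $n^{-1/2}$ attainable over all convex sets?*

| Graph | $s<1/4$ | $s\ge1/4$ |
|---|---|---|
| No two edges meet | yes | yes |
| Two edges meet, but there is no triangle | no | yes |
| There is a triangle | no | no |

The positive part rests on Theorem 2.1. It covers Markov chains and trees, and also non-decomposable models such as rectangular lattices. For $s>1/4$ it gives a stochastic expansion that holds uniformly over $\mathcal C$ and has the efficient influence function. The gain can be a power of $n$. Without conditional independence, no estimator has a better rate than $n^{-2(s+1)/(4s+d+1)}$ for $d\ge4$; see Proposition 4.2.

The closest work on the same loss is by Holzman, Moran and Shlimovich (2026). They prove uniform laws of large numbers, in particular over convex sets, for distributions that are uniformly continuous in a suitable sense with respect to the product of their marginals. Giné and Nickl (2008) show that smoothing gives central limit theorems over some non-Donsker classes. Their limit is that of the empirical process, which is unbounded here.

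It is also known that graphical structure improves nonparametric rates. We refer to Stone (1994) and Vandermeulen, Tai and Aragam (2024) for densities, and to Bartl and Eckstein (2025) for the Wasserstein distance. Bounding our loss by the $L_1$-error of a density estimator gives at best the bivariate rate $n^{-s/(2s+2)}$, which is $n^{-1/10}$ for $s=1/4$.

Our estimator is a one-step estimator with a polynomial bias correction. Such corrections, with a truncation of the resolution levels, go back to Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). We also use the median device of Nemirovsky and Yudin (1983). The threshold $1/4$ is familiar from integral functionals of a *univariate* density; see Bickel and Ritov (1988) and Birgé and Massart (1995).

Two further facts are needed here. First, the projection onto the tangent space is bounded pointwise by marginal averages, although in general it has no closed form. Second, the bias can be expanded so that any two factors of a term share at most one coordinate. This is why a univariate threshold governs a model with bivariate unknown functions.

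Section 2 describes the estimator and states its stochastic expansion. Efficiency is shown in Section 3. Section 4 contains the lower bounds and a discussion. Theorem 2.1 is proved in Section 5.

## 2. Stochastic expansion of the estimator

Fix $s>0$ and $B>1$. Let $\mathcal H$ be the set of probability densities $p\ge1/B$ on $\Omega$ whose Hölder norm of order $s$ is at most $B$. This norm is the maximum of the sup-norms of $p$ and its partial derivatives of order less than $s$, and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the derivatives of order $\lceil s\rceil-1$.

We write $Pf=\int fp$ and let $\|\cdot\|_r$ denote the $L_r$-norm for Lebesgue measure. The letter $K$ stands for constants depending only on $d$, $s$ and $B$. Suprema over $\mathcal C$ are measurable after completion, since $\mathcal C$ is compact in the Hausdorff metric and $\mathbf 1_C(x)$ is jointly Borel.

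For $a\subset\{1,\dots,d\}$, let $(x_a,y_{-a})$ be the point that agrees with $x$ in the coordinates in $a$ and with $y$ in the others. Set
$$M_ag(x)=\int_\Omega g(x_a,y_{-a})\,dy,\qquad H_a=\sum_{b\subset a}(-1)^{|a\setminus b|}M_b.$$
Then $M_aM_b=M_{a\cap b}$, and the $H_a$ are the Hoeffding projections.

Let $G$ be a graph on $\{1,\dots,d\}$, and let $\mathcal A$ consist of the empty set, the singletons and the edges. Let $V$ be the space of sums $\sum_{a\in\mathcal A}v_a(x_a)$ with square-integrable terms. It is closed, because $v\in V$ if and only if $v=\sum_{a\in\mathcal A}H_av$. For a weight $q$ with $1/B\le q\le B$, let $\Pi_q$ be the orthogonal projection of $L_2(q\,dx)$ onto $V$. We use the versions of $\Pi_q\mathbf 1_C$ given by (5.2) below.

We consider two models. The *Markov model* $\mathcal P(G)$ consists of the $p\in\mathcal H$ under which any two non-adjacent components are conditionally independent given the others. The *pairwise model* is
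$$\mathcal Q(G)=\{p\in\mathcal H:\log p\in V\}.$$
By the Hammersley–Clifford theorem, a positive continuous density is Markov if and only if it factors over the complete subgraphs; see Lauritzen (1996, Theorem 3.9). Hence $\mathcal P(G)=\mathcal Q(G)$ if $G$ has no triangle.

We now construct the estimator for $p\in\mathcal Q(G)$ and $s\ge1/4$. Put
$$c=\frac1{40d},\qquad \gamma=\min\Big\{\frac{s-1/4}{4},\frac c3\Big\}.$$

*The pilot estimator.* Form a histogram from the first $\lfloor n^{1/2}\rfloor$ observations, with $\lceil n^{1/(8d)}\rceil$ intervals on each axis. Fix a finite $1/n$-net in $\mathcal Q(G)$ for the sup-norm, and let $q$ be a member of the net closest to the histogram. Set $\delta=p-q$.

The bias of the histogram is $O(n^{-1/(32d)})$. By Hoeffding's inequality, its random error is $O(n^{-1/16})$ outside an event whose probability decreases faster than any power of $n$, uniformly in $p$. Outside this event we have, for large $n$,
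$$\|\delta\|_\infty\le n^{-c}.\tag{2.1}$$

*The bias of the one-step estimator.* Let $\mathbb P'$ be the empirical distribution of the remaining observations. The one-step estimator of $P(C)$ is $\mathbb P'\Pi_q\mathbf 1_C$. Since $\Pi_q$ is self-adjoint and fixes constants,
$$P(C)=P\Pi_q\mathbf 1_C+\int_C\rho,\qquad \rho=q\,(I-\Pi_q)(\delta/q).\tag{2.2}$$
To approximate $\rho$, define
$$\Gamma(v)=\sum_{F\subset\mathcal A,\ |F|\ge2}\ \prod_{a\in F}H_av,\qquad v_1=\Pi_q(\delta/q),\qquad v_{i+1}=v_1-\Pi_q\Gamma(v_i).$$
Take $k=1/c$, multiply out all products, and regard each occurrence of $\delta$ as a separate argument. This gives
$$q\,(I-\Pi_q)\Gamma(v_k)=\sum_\Psi\Psi(\delta,\dots,\delta),\tag{2.3}$$
where the $\Psi$ are multilinear maps determined by $q$. Their number is bounded in terms of $d$, and their degrees $t$ lie between 2 and some $t_0=t_0(d)$.

*Estimating the bias at one resolution.* Let $A_\ell$ denote averaging over the dyadic cubes of side $2^{-\ell}$. Applied to a measure, it yields a histogram. Set $D_\ell=A_\ell-A_{\ell-1}$, with $A_{-1}=0$.

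Let $m=6/c$. Divide the remaining observations into $2m+1$ batches, each consisting of $t_0$ groups. All groups have the same size, as large as possible. For a given batch, let $\mathbb P^{(i)}$ be the empirical distribution of its $i$th group, and put
$$\hat\delta_{i,\ell}=D_\ell\mathbb P^{(i)}-D_\ell q.$$
For $\boldsymbol\ell\in\{0,1,\dots\}^t$, write $|\boldsymbol\ell|=\sum_i\ell_i$ and $\Delta(\boldsymbol\ell)=\max_i\ell_i-\min_i\ell_i$. For $0\le j\le J=\lfloor\frac12\log_2n\rfloor$, define $L_j$ by $2^{L_j}=n^{1-\gamma}2^{-3j/2}$. Let $\Lambda_{j,t}$ be the set of $\boldsymbol\ell$ with
$$|\boldsymbol\ell|\le2L_j+\varepsilon\Delta(\boldsymbol\ell),\qquad\text{where }\varepsilon=\min\{c/8,\,1/(4t_0)\}.$$
We estimate $A_j\rho$ by
$$\tilde\rho_j=\sum_\Psi\sum_{\boldsymbol\ell\in\Lambda_{j,t}}A_j\Psi(\hat\delta_{1,\ell_1},\dots,\hat\delta_{t,\ell_t}).\tag{2.4}$$

*Combining the resolutions.* Let $\hat\rho_j$ be the pointwise median of the $2m+1$ versions of $\tilde\rho_j$. Our estimator is
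$$\mathbb T(C)=\mathbb P'\Pi_q\mathbf 1_C+\int_C\hat\rho,\qquad\hat\rho=\sum_{j=0}^JD_j\hat\rho_j.$$

**Theorem 2.1:** *Let $G$ be any graph on $\{1,\dots,d\}$, and let $B>1$ and $s\ge1/4$. Then*
$$\sup_{p\in\mathcal Q(G)}E\|\mathbb T-P\|_{\mathcal C}=O(n^{-1/2}).\tag{2.5}$$
*If $s>1/4$, then also*
$$\sup_{p\in\mathcal Q(G)}E\sup_{C\in\mathcal C}\Big|\mathbb T(C)-\frac1n\sum_{i=1}^n\Pi_p\mathbf 1_C(W_i)\Big|=o(n^{-1/2}).\tag{2.6}$$
*In this case, for each $p\in\mathcal Q(G)$, the process $n^{1/2}(\mathbb T-P)$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight centered Gaussian process $\mathbb G_p$ with covariance function $\operatorname{Cov}(\Pi_p\mathbf 1_C(W),\Pi_p\mathbf 1_{C'}(W))$.*

**Remark 1:** The rate does not require knowledge of the graph. The pairwise model of the complete graph contains the Markov models of all triangle-free graphs. Its estimator therefore satisfies (2.5) for all of them at once.

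**Example 2.2** Let $W=(X,Y_1,\dots,Y_{d-1})$, with the $Y_i$ conditionally independent given $X$. The graph is a star, and
$$\Pi_pf(W)=\sum_{i=1}^{d-1}E(f(W)|X,Y_i)-(d-2)E(f(W)|X).$$
For $d=3$ this is (1.1). Both examples of Müller et al. (2011), namely $P(Y<Z)$ and the joint distribution function of $(Y,Z)$, are probabilities of convex sets. For densities in $\mathcal H$, their expansion can thus be attained uniformly over all convex sets, and with any smoothness above $1/4$.

**Example 2.3** Let $W$ be a nearest-neighbor Markov field on a finite rectangular lattice. The graph is bipartite and so has no triangle. Theorem 2.1 applies to every fixed lattice, however large the separating sets of the graph are.

## 3. Efficiency of the estimator

Let $s>1/4$. Fix an *interior point* $p$ of $\mathcal Q(G)$, by which we mean that $\min p>1/B$ and that the Hölder norm of $p$ is less than $B$. For a polynomial $u\in V$ with $Pu=0$, let $P_{nu}$ have density proportional to $p\exp(n^{-1/2}u)$. This density is in $\mathcal Q(G)$ for large $n$. Expanding the normalizing constant gives local asymptotic normality,
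$$\log\frac{dP_{nu}^n}{dP^n}=n^{-1/2}\sum_{i=1}^nu(W_i)-\frac12Pu^2+o(1).$$
These polynomials are dense in the tangent space $\{u\in V:Pu=0\}$. Moreover, uniformly in $C$,
$$n^{1/2}(P_{nu}(C)-P(C))\to P(\mathbf 1_Cu)=P\big[(\Pi_p\mathbf 1_C-P(C))u\big].$$
Hence the canonical gradient of $P(C)$ is $\Pi_p\mathbf 1_C-P(C)$.

An estimator $\hat P$ is *regular* at $p$ if, under $P_{nu}$, the process $n^{1/2}(\hat P-P_{nu})$ has a tight limit in $\ell^\infty(\mathcal C)$ that does not depend on $u$. By the convolution theorem, such a limit is distributed as $\mathbb G_p$ plus an independent process; see van der Vaart and Wellner (1996, Theorem 3.11.2). Theorem 2.1 and Le Cam's third lemma show that $\mathbb T$ is regular with limit $\mathbb G_p$. Thus $\mathbb T$ is efficient at $p$ for the whole family $(P(C))_{C\in\mathcal C}$.

## 4. Lower bounds and discussion

The minimax risk in the Markov model is
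$$R_n(G)=\inf_{\hat P}\sup_{p\in\mathcal P(G)}E\|\hat P-P\|_{\mathcal C}.$$

**Theorem 4.1:** *Let $s>0$ and $B>1$. If no two edges of $G$ meet, or if $G$ has no triangle and $s\ge1/4$, then $R_n(G)=O(n^{-1/2})$. In all other cases, $n^{1/2}R_n(G)\to\infty$.*

**Proof of Theorem 4.1:** Suppose that no two edges meet. Then $W$ consists of independent subvectors of dimension at most two. Take the product of their empirical distributions, and replace its factors one at a time by the true marginals. Sections of convex sets are convex, so the loss is at most the sum of the losses for the subvectors. Each has expectation $O(n^{-1/2})$ by (5.3) below. The second positive case follows from Theorem 2.1.

In the remaining cases there are three coordinates $x,y,z$ such that $x$ is adjacent to $y$ and $z$, and either $y$ is adjacent to $z$ or $s<1/4$. We use only densities and sets that depend on these three coordinates. Let $\mathcal U$ be the space of finite sums
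$$u(x,y,z)=\sum_rf_r(x)g_r(y)h_r(z)$$
with polynomial factors and $\int g_r=\int h_r=0$. Let $\Pi$ be the projection, for Lebesgue measure, onto the sums of a function of $(x,y)$ and a function of $(x,z)$. Then $\mathcal U$ is dense in the kernel of $\Pi$ in $L_2([0,1]^3)$. Let $Q_{nu}$ have density $1+n^{-1/2}u$.

We claim that for each $u\in\mathcal U$ and all large $n$ there is a random distribution $\tilde P_n$ with density in $\mathcal P(G)$ such that, for every $C$,
$$\|E[\tilde P_n^{\,n}]-Q_{nu}^n\|_{TV}\to0,\qquad n^{1/2}(\tilde P_n(C)-Q_{nu}(C))=o_p(1).\tag{4.1}$$
If the three coordinates form a triangle, take $\tilde P_n=Q_{nu}$.

If $s<1/4$, we use a mixture of the kind found in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Neykov, Balakrishnan and Wasserman (2021). Let $N=\lceil n\log n\rceil$ and $\phi(t)=\min\{1,t\log n,(1-t)\log n\}$. With independent random signs $\epsilon_{ri}$, set $w_r(x)=\epsilon_{ri}\phi(Nx-i)$ for $i/N\le x\le(i+1)/N$. Define
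$$\tilde p_n=\Big(1+n^{-1/4}\sum_rf_r(x)w_r(x)g_r(y)\Big)\Big(1+n^{-1/4}\sum_rw_r(x)h_r(z)\Big).$$
For large $n$ this is a density that factors over two edges of $G$ and has a uniform $x$-marginal. The Hölder norm of $\tilde p_n-1$ is $O(n^{-1/4}(N\log n)^s)=o(1)$, so $\tilde p_n\in\mathcal P(G)$.

On the $i$th interval, the mean density is $\bar p_n=1+n^{-1/2}u\,\phi^2(Nx-i)$. Hence $n\|\bar p_n-1-n^{-1/2}u\|_2^2\to0$, and it suffices to prove (4.1) with $\bar P_n$ in place of $Q_{nu}$. The intervals contribute independently to $\tilde P_n(C)$. Its variance is therefore $O(n^{-1/2}/N)$, which gives the second statement.

For the first statement, condition on the $x$-coordinates of the observations. They have the same distribution under $E[\tilde P_n^{\,n}]$ and $\bar P_n^n$, and under both laws different intervals are conditionally independent. The two conditional laws agree on an interval with at most one observation.

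On an interval with $\nu\ge2$ observations, both conditional densities are within $K_u^\nu n^{-1/2}$ of 1, for a constant $K_u$, because the terms linear in the signs have mean zero. Subadditivity now bounds the squared Hellinger distance by
$$N\sum_{\nu\ge2}\frac{(n/N)^\nu}{\nu!}\,\frac{4K_u^{2\nu}}n=O(n/N)\to0.$$
This proves (4.1).

Now fix convex sets $C_1,\dots,C_l$ and use the maximum error over these sets, multiplied by $n^{1/2}$ and truncated at a constant, as loss. By (4.1), the risk of an estimator under $Q_{nu}$ is at most its maximal risk over $\mathcal P(G)$ plus $o(1)$.

The family $Q_{nu}$, $u\in\mathcal U$, is locally asymptotically normal, with canonical gradients $\mathbf 1_{C_i}-\Pi\mathbf 1_{C_i}$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) concerns the lower limit of the maximal risk over a finite subset of $\mathcal U$. It states that the supremum of these limits is at least the expected loss of the centered Gaussian vector with the covariances of the gradients. Letting the truncation level increase, we obtain
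$$\liminf_n n^{1/2}R_n(G)\ge E\max_i|\mathbb W(\mathbf 1_{C_i})|-E\max_i|\mathbb W(\Pi\mathbf 1_{C_i})|,$$
where $\mathbb W$ is Gaussian white noise on $[0,1]^3$. The last term is bounded independently of the sets, by Lemma 5.2, the central limit theorem and Fatou's lemma. Dudley (1979) proved that $\mathbb W$ is almost surely unbounded on the convex subsets of $[0,1]^3$. The first term can therefore be made arbitrarily large. ∎

With larger cliques, a power of $n$ is lost.

**Proposition 4.2:** *Let $s>0$ and $B>1$. If $G$ contains a complete graph on $\omega\ge4$ vertices, then*
$$\liminf_n n^{2(s+1)/(4s+\omega+1)}R_n(G)>0.$$

**Proof of Proposition 4.2:** Write the coordinates of the clique as $(x,y)\in[0,1]^{\omega-1}\times[0,1]$. Let $\psi\ge0$ be smooth, nonzero and supported in $(0,1)^{\omega-1}$. Let $\zeta$ be smooth, odd, supported in $[-1,1]$ and positive on $(0,1)$. Put $N=\lceil n^{1/(4s+\omega+1)}\rceil$ and $b(x)=1/4+|x|^2/(4\omega)$, and let $\psi_i(x)=\psi(Nx-i)$ for $i\in\{0,\dots,N-1\}^{\omega-1}$.

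For a small fixed $\eta>0$ and all signs $\epsilon_i$, the densities
$$p_\epsilon(x,y)=1+\eta N^{-2s}\sum_i\epsilon_i\psi_i(x)\,\zeta\big(N^2(y-b(x))\big)$$
belong to $\mathcal P(G)$. Also, $b+\eta N^{-2}\sum_{i\in I}\psi_i$ is convex for every index set $I$. Its epigraph arises from that of $b$ by removing the disjoint sets
$$S_i=\{b(x)\le y<b(x)+\eta N^{-2}\psi_i(x)\},\qquad i\in I.$$
We have $P_\epsilon(S_i)=\operatorname{vol}(S_i)+\epsilon_i\theta$, with $\theta$ of exact order $N^{-2s-\omega-1}$. Compare the epigraphs for $I=\{i:\epsilon_i>\epsilon_i'\}$ and $I=\{i:\epsilon_i<\epsilon_i'\}$. This shows that $\|P_\epsilon-P_{\epsilon'}\|_{\mathcal C}$ is at least $\theta$ times the Hamming distance between $\epsilon$ and $\epsilon'$.

If one sign is changed, the Kullback–Leibler divergence between the laws of the sample is $O(nN^{-4s-\omega-1})=O(1)$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator of $\epsilon$ then has maximal Hamming risk of order $N^{\omega-1}$. Apply this to the $\epsilon$ for which $P_\epsilon$ is closest to $\hat P$. It follows that $R_n(G)$ is at least of order $N^{\omega-1}\theta$, that is, of order $N^{-2s-2}$. ∎

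These results decide when the parametric rate holds. They do not give the exact rate when it fails. For $d=3$ at most a power of $\log n$ is lost, since the empirical distribution loses no more (Stute 1977). At $s=1/4$ we prove the rate but claim no efficiency.

Our support assumptions are stronger than those of Müller et al. (2011), who allow unbounded $Y$ and $Z$. The constants in the construction were chosen to keep the proof short and grow quickly with $d$. The estimator shows what is attainable and is not tuned for practical use.

## 5. Proof of Theorem 2.1

We begin with four lemmas. Write $M=\sum_{a\in\mathcal A}M_a$. The first lemma is not restricted to graphs.

**Lemma 5.1:** *Let $\mathcal A$ be any nonempty family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets, and define $V$, $\Pi_q$ and $M$ accordingly. If $q$ is measurable and $1/B\le q\le B$, then for all $g\in L_2$,*
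$$|\Pi_qg|\le KM|g|\quad\text{almost everywhere}.$$

**Proof of Lemma 5.1:** We use induction on $d$. The case $d=0$ is trivial. Put $v=\Pi_qg$, fix a coordinate $i$, and write $v=v'+v''$ with
$$v'=\sum_{a\in\mathcal A:\,i\in a}H_av,\qquad v''=M_{\{1,\dots,d\}\setminus\{i\}}v.$$
If $\{i\}\notin\mathcal A$, then $v'=0$. Otherwise consider the family $\{a\setminus\{i\}:i\in a\in\mathcal A\}$ on the other $d-1$ coordinates. For almost every $x_i$, the function $v'(x_i,\cdot)$ lies in the space defined by this family. The normal equations $M_a[q(g-v)]=0$, for $i\in a\in\mathcal A$, say that it is the projection of $(g-v'')(x_i,\cdot)$ onto this space with weight $q(x_i,\cdot)$. By the induction hypothesis,
$$|v'|\le K\sum_{a\in\mathcal A:\,i\in a}M_a(|g|+|v''|).$$
Since $M_a|v''|\le M_{a\setminus\{i\}}|v|$, we get in both cases
$$|v|\le KM|g|+K\sum_{b:\,i\notin b}M_b|v|.$$
Substitute these inequalities into one another for $i=1,\dots,d$. On nonnegative functions $M_bM\le KM$, because $\mathcal A$ is closed under taking subsets. Also $M_{b_1}\cdots M_{b_d}=M_\emptyset$ if $i\notin b_i$ for each $i$. Therefore
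$$|v|\le K\big(M|g|+\|v\|_1\big).\tag{5.1}$$
For bounded $g$ we have $\|v\|_1\le\|v\|_2\le B\|g\|_\infty$. So (5.1) shows that $\Pi_q$ is bounded on $L_\infty$. For general $g$, self-adjointness then gives
$$\int|v|q=\int g\,\Pi_q(\operatorname{sign}v)\,q\le K\|g\|_1=KM_\emptyset|g|.$$
Insert this into (5.1). ∎

From now on $\mathcal A$ again comes from the graph, so its members have at most two elements. Let $\mathbb P_n$ be the empirical distribution of the whole sample, and set $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$.

**Lemma 5.2:** *Let $T$ be a linear operator on $L_2$ with $|Tg|\le\tau M|g|$ for all $g$. Then there is a Borel function $\kappa$ with $|\kappa|\le\tau$ such that*
$$Tg(x)=\sum_{a\in\mathcal A}\int_\Omega\kappa\big(x,(x_a,y_{-a})\big)\,g(x_a,y_{-a})\,dy.\tag{5.2}$$
*With these versions and for $p\le B$, we have $E\sup_{C}|\mathbb G_nT\mathbf 1_C|\le K\tau$, and $\{T\mathbf 1_C:C\in\mathcal C\}$ is $P$-Donsker.*

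**Proof of Lemma 5.2:** Define a finite measure $\mu$ on $\Omega^2$ by
$$\int h\,d\mu=\sum_{a\in\mathcal A}\iint h\big(x,(x_a,y_{-a})\big)\,dx\,dy.$$
The set function $S\times S'\mapsto\int_ST\mathbf 1_{S'}$ is additive on rectangles, and its absolute value is at most $\tau\mu(S\times S')$. It therefore extends to a signed measure with a $\mu$-density $\kappa$ bounded by $\tau$. This gives (5.2). Since $\kappa$ is unique $\mu$-almost everywhere, (5.2) determines $T\mathbf 1_C(x)$ outside a null set that does not depend on $C$.

We may assume $\tau=1$. Fix $a$ and $y$, and consider the functions
$$f_{y,S}(x)=\kappa\big(x,(x_a,y_{-a})\big)\mathbf 1_S(x_a),\qquad S\subset[0,1]^a\text{ closed and convex}.$$
Since $|a|\le2$, their $L_2(P)$-bracketing entropy at level $\eta$ is at most $K/\eta$, uniformly in $y$ (van der Vaart and Wellner 1996, Corollary 2.7.9).

Let $Z_y=\sup_S|\mathbb G_nf_{y,S}|$. Let $Z_y(\eta)$ be the supremum of $|\mathbb G_n(f_{y,S}-f_{y,S'})|$ over pairs with $\operatorname{vol}(S\triangle S')\le\eta$. The bracketing maximal inequalities (ibid., Theorems 2.14.2 and 2.14.5 and Lemma 3.4.2) give, for $0<\eta\le1$,
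$$EZ_y^2\le K,\qquad EZ_y(\eta)\le K\big(\eta^{1/4}+(n\eta)^{-1/2}\big).\tag{5.3}$$

The section $C_y=\{x_a:(x_a,y_{-a})\in C\}$ is convex. The term of $\mathbb G_nT\mathbf 1_C$ with index $a$ equals $\int\mathbb G_nf_{y,C_y}\,dy$, so it is bounded by $\int Z_y\,dy$. This proves the moment bound.

If $\operatorname{vol}(C\triangle C')\le\eta^2$, the set of $y$ with $\operatorname{vol}(C_y\triangle C_y')>\eta$ has measure at most $\eta$. The increment of the same term between $C$ and $C'$ is then at most
$$\int Z_y(\eta)\,dy+2\eta^{1/2}\Big(\int Z_y^2\,dy\Big)^{1/2}.$$
By (5.3), the process is asymptotically equicontinuous for the semimetric $\operatorname{vol}(C\triangle C')$. The class $\mathcal C$ is totally bounded for this semimetric, so the Donsker property follows. ∎

To describe the maps $\Psi$ we need some terminology. A *pattern* assigns to each of the $d$ coordinates a partition of $\{0,1,\dots,t\}$ into *blocks*. It defines random points $U_0,\dots,U_t$ in $\Omega$. Each block of each coordinate receives an independent uniform variable on $[0,1]$, which serves as that coordinate of $U_i$ for all $i$ in the block.

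A block with at least two elements is a *tie*. We call a pattern *thin* if every index $i\ge1$ lies in at most two ties, and any two distinct indices $i,i'\ge1$ lie in at most one common tie.

**Lemma 5.3:** *Let $p,q\in\mathcal Q(G)$ satisfy (2.1). For large $n$,*
$$\Big\|\rho-\sum_\Psi\Psi(\delta,\dots,\delta)\Big\|_\infty\le K/n.\tag{5.4}$$
*Moreover, for each $\Psi$, all bounded $g_1,\dots,g_t$ and almost every $x$,*
$$|\Psi(g_1,\dots,g_t)(x)|\le K\sum_{\text{thin patterns}}E\Big(\prod_{i=1}^t|g_i(U_i)|\ \Big|\ U_0=x\Big).\tag{5.5}$$

**Proof of Lemma 5.3:** The function $\log(p/q)$ lies in $V$, and $H_av$ depends only on $x_a$. Hence
$$v\mapsto\log(p/q)+\sum_{a\in\mathcal A}\big(H_av-\log(1+H_av)\big)$$
maps a ball of radius $K\|\delta\|_\infty$ in $V\cap L_\infty$ into itself and is a contraction there, for large $n$. Its fixed point $v$ satisfies
$$p/q=\prod_{a\in\mathcal A}(1+H_av)=1+v+\Gamma(v).$$
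Applying $\Pi_q$ and $I-\Pi_q$ gives
$$v=v_1-\Pi_q\Gamma(v),\qquad\rho=q\,(I-\Pi_q)\Gamma(v).$$
On such a ball, $\Gamma$ has Lipschitz constant $O(\|\delta\|_\infty)$. By Lemma 5.1, $\Pi_q$ is bounded on $L_\infty$. Induction yields $\|v_k-v\|_\infty\le K\|\delta\|_\infty^{k+1}$, and (5.4) follows from $kc=1$.

We prove (5.5) by following the construction of $\Psi$. Each argument enters through $\Pi_q(g_i/q)$. By Lemma 5.1 this satisfies a bound of the form (5.5), with $i$ tied to 0 in at most two coordinates.

Applying $M_b$ to a term on the right of (5.5) detaches the index 0 from its blocks in the coordinates outside $b$. This preserves thinness. Consequently $\Pi_q$, $I-\Pi_q$, $H_a$ and multiplication by $q$ all preserve the form of the bound. After $H_a$ has been applied, the index 0 is tied only in coordinates belonging to $a$.

The only other operation is a product of factors $H_a(\cdots)$ with *distinct* $a\in\mathcal A$. It joins the patterns of the factors by merging, in each coordinate, the blocks that contain 0. This does not increase the number of ties containing any $i\ge1$. Two indices from the factors for $a$ and $a'$ become tied only in coordinates belonging to $a\cap a'$. Since $a\ne a'$, there is at most one such coordinate. The new pattern is thus thin. ∎

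Put $\xi_{i,\ell}=D_\ell(\mathbb P^{(i)}-P)$, so that $\hat\delta_{i,\ell}=D_\ell\delta+\xi_{i,\ell}$. In the next lemma $q$ is held fixed.

**Lemma 5.4:** *Let $I\subset\{1,\dots,t\}$ have $r\ge1$ elements. Let $g_i=\xi_{i,\ell_i}$ for $i\in I$, and let the other $g_i$ be bounded and non-random. Order the levels $\ell_i$, $i\in I$, as $\ell_{(1)}\ge\dots\ge\ell_{(r)}$. Then for every $x$,*
$$E\big[(A_j\Psi(g_1,\dots,g_t)(x))^2\big]\le Kn^{-r}\prod_{i\notin I}\|g_i\|_\infty^2\times\begin{cases}2^{2j},&r=1,\\ 2^{3j+e},&r\ge2,\end{cases}$$
*where $e=\ell_{(2)}+2\sum_{i=3}^r\ell_{(i)}$.*

**Proof of Lemma 5.4:** Let $\chi_\ell(x,w)$ equal $2^{d\ell}$ if $x$ and $w$ lie in the same dyadic cube of level $\ell$, and zero otherwise. Set $\chi_{-1}=0$. By multilinearity, the random variable in question equals
$$\int h\ d\bigotimes_{i\in I}(\mathbb P^{(i)}-P),$$
where $h((w_i)_{i\in I})$ is obtained by replacing $g_i$ with $(\chi_{\ell_i}-\chi_{\ell_i-1})(\cdot,w_i)$ for $i\in I$. The groups are independent and have size of order $n$, and $p\le B$. The second moment is therefore at most $Kn^{-r}\int h^2$.

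By (5.5), $|h|$ is at most $K\prod_{i\notin I}\|g_i\|_\infty$ times a sum of boundedly many functions
$$E\Big[\chi_j(x,U_0)\prod_{i\in I}\chi_{\ell_i'}(w_i,U_i)\Big],\qquad\ell_i'\in\{\ell_i,\ell_i-1\},$$
each belonging to a thin pattern on $I\cup\{0\}$. Such a function factors over the blocks, and different factors involve different coordinates of the $w_i$.

Put $\ell_0=j$. The factor for a block $S$ is nonnegative and has integral 1 in its $w$-variables. For any $i_0\in S$, it is bounded by $\prod_{i\in S\setminus\{i_0\}}2^{\ell_i}$, as one sees by integrating the kernel with index $i_0$ and bounding the others. The integral of its square has the same bound. Thus blocks of size one contribute 1, and in each tie we may omit one index of our choice.

If $r=1$, omit the index in $I$. The index 0 then remains in at most two ties, which gives $2^{2j}$.

If $r\ge2$, relabel so that the indices 1 and 2 have the levels $\ell_{(1)}$ and $\ell_{(2)}$. Omit 1 from every tie that contains it. If some tie contains 2 but not 1, omit 2 from one such tie. From every other tie omit 0 if it is present, and an arbitrary index if not.

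By thinness, the index 0 now remains at most three times, the index 1 never, the index 2 at most once, and each other index at most twice. This gives $2^{3j+e}$. ∎

**Proof of Theorem 2.1:** We have $n^{1/8}\le2^{L_j}\le n$. For $\boldsymbol\ell\in\Lambda_{j,t}$, the inequality $\varepsilon\le1/2$ gives
$$\Delta(\boldsymbol\ell)\le|\boldsymbol\ell|\le4L_j\le4\log_2n.\tag{5.6}$$
It follows that $\mathbb T$ is bounded by a fixed power of $n$. The event on which (2.1) fails is therefore negligible in (2.5) and (2.6). We condition on the pilot sample and assume (2.1).

We first show that, for all $x$ and $j\le J$,
$$\big(E[(\tilde\rho_j(x)-A_j\rho(x))^2]\big)^{1/2}\le\sigma_j:=K\,2^{(1-c/3)j}\,n^{-(1+\gamma)/2}.\tag{5.7}$$
Write $L=L_j$ and $s_0=1/4+4\gamma$, so that $s_0\le\min\{s,1\}$. Since $p$ and $q$ lie in $\mathcal H$,
$$\|D_\ell\delta\|_\infty\le K\min\{2^{-s_0\ell},n^{-c}\}.\tag{5.8}$$
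We shall use that at most $(2\Delta+1)^t$ vectors $\boldsymbol\ell$ have a given sum and a given value $\Delta$ of $\Delta(\boldsymbol\ell)$.

Substitute $\hat\delta_{i,\ell}=D_\ell\delta+\xi_{i,\ell}$ into (2.4), and expand according to the set $I$ of arguments in which $\xi$ appears. There are three kinds of terms.

*Terms with $I$ empty.* We have $\delta=\sum_\ell D_\ell\delta$, and (5.5) gives $\|\Psi(g_1,\dots,g_t)\|_\infty\le K\prod_i\|g_i\|_\infty$. So for each $\Psi$, the sum of these terms differs from $A_j\Psi(\delta,\dots,\delta)$ by at most
$$K\sum_{\boldsymbol\ell\notin\Lambda_{j,t}}2^{-s_0|\boldsymbol\ell|}\le K\sum_{\Delta\ge0}(2\Delta+1)^t2^{-s_0(2L+\varepsilon\Delta)}\le K2^{-L/2-8\gamma L}.$$
Since $2^{8L}\ge n$, this is at most $K2^{3j/4}n^{-(1+\gamma)/2}$. By (5.4), passing to $A_j\rho$ costs a further $K/n$.

*Terms with $I=\{1,\dots,t\}$.* Consider first any $I$ with $r\ge2$ elements. Let $\Sigma$ be the sum of its levels, and let $\Delta_I=\ell_{(1)}-\ell_{(r)}$. Then $\ell_{(1)}+\ell_{(2)}\ge2\Sigma/r$ and $\ell_{(1)}\ge(\Sigma+\Delta_I)/r$. The exponent in Lemma 5.4 therefore satisfies
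$$e=2\Sigma-2\ell_{(1)}-\ell_{(2)}\le(2-3/r)\Sigma-\Delta_I/r.\tag{5.9}$$
Because $(r-2)(r-3)\ge0$ for every integer $r$, we also have
$$2(2-3/r)\le r-1.\tag{5.10}$$
Now take $r=t$. Sum first over the values of $|\boldsymbol\ell|$, which gives a geometric series, and then over $\Delta$. With (5.9), (5.10) and $2\varepsilon\le1/(2t)$ we get
$$\sum_{\boldsymbol\ell\in\Lambda_{j,t}}2^{e/2}\le K\sum_{\Delta\ge0}(2\Delta+1)^t\,2^{((t-1)L+2\varepsilon\Delta-\Delta/t)/2}\le K2^{(t-1)L/2}.$$
By Lemma 5.4 and Minkowski's inequality, the sum of these terms has root mean square at most
$$K2^{3j/2}n^{-1/2}(2^L/n)^{(t-1)/2}\le K2^{3j/4}n^{-(1+\gamma)/2}.$$

*Terms with $1\le r<t$.* At least one argument is non-random. By (5.8) it contributes a factor $Kn^{-2c}$ to the second moment. For $r=1$, the second moment is thus at most $K2^{2j}n^{-1-2c}$.

For $r\ge2$, the inequalities (5.6), (5.9) and (5.10) give $2^e\le2^{(r-1)L}n^{8\varepsilon}\le2^{(r-1)L}n^c$. The second moment is then at most $K2^{3j/2}n^{-1-c}$.

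By (5.6) there are $O((\log n)^{t_0})$ such terms. Since $2^j\le n^{1/2}$ and $\gamma\le c/3$, their sum has root mean square at most
$$K2^jn^{-1/2-c/3}\le K2^{(1-c/3)j}n^{-(1+\gamma)/2}.$$
This completes the proof of (5.7).

Next we pass to the medians. If $|\hat\rho_j(x)-A_j\rho(x)|>\lambda\sigma_j$, then at least $m+1$ of the $2m+1$ independent batches have an error of this size. By (5.7) and Markov's inequality, this has probability at most $2^{2m+1}\lambda^{-2m-2}$. Hence
$$E\|\hat\rho_j-A_j\rho\|_m\le K\sigma_j.$$

The dyadic cubes of side $2^{-j}$ that meet the boundary of a convex set have total volume at most $K2^{-j}$. So $D_j\mathbf 1_C$ and $\mathbf 1_C-A_j\mathbf 1_C$, which are bounded by 1, vanish outside sets of volume $K2^{-j}$. We have
$$\int_C(\hat\rho-\rho)=\sum_{j=0}^J\int(D_j\mathbf 1_C)(\hat\rho_j-A_j\rho)-\int(\mathbf 1_C-A_J\mathbf 1_C)\rho.$$
Lemma 5.1 and (2.2) give $\|\rho\|_\infty\le Kn^{-c}$. Hölder's inequality and $1/m=c/6$ now yield
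$$E\sup_C\Big|\int_C(\hat\rho-\rho)\Big|\le K\sum_{j=0}^J2^{-(1-c/6)j}\sigma_j+Kn^{-1/2-c}\le Kn^{-(1+\gamma)/2}.\tag{5.11}$$

It remains to treat the linear term. By (2.2),
$$\mathbb T(C)-P(C)=(\mathbb P'-P)\Pi_p\mathbf 1_C+(\mathbb P'-P)(\Pi_q-\Pi_p)\mathbf 1_C+\int_C(\hat\rho-\rho).$$
The function $(p/q)(g-\Pi_pg)$ is orthogonal to $V$ in $L_2(q\,dx)$. Therefore
$$(\Pi_q-\Pi_p)g=\Pi_q\big[(1-p/q)(g-\Pi_pg)\big].$$
Lemma 5.1 shows that $|(\Pi_q-\Pi_p)g|\le Kn^{-c}M|g|$. By Lemma 5.2, the second term of the decomposition has expected supremum at most $Kn^{-1/2-c}$.

We now remove the conditioning. The pilot observations form a fraction at most $n^{-1/2}$ of the sample. Lemma 5.2, applied to both parts of the sample, shows that replacing $\mathbb P'$ with $\mathbb P_n$ in the first term costs $O(n^{-3/4})$. Together with (5.11) and $P\Pi_p\mathbf 1_C=P(C)$, this gives
$$\sup_{p\in\mathcal Q(G)}E\sup_C|\mathbb T(C)-\mathbb P_n\Pi_p\mathbf 1_C|=O(n^{-(1+\gamma)/2}).$$
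Lemma 5.2 with $T=\Pi_p$ now gives (2.5). If $s>1/4$, then $\gamma>0$, which gives (2.6). The weak convergence follows from (2.6) and the Donsker property in Lemma 5.2. ∎
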